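\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\def\R{\mathbb R}
\def\F{\mathbb F}
\def\VC#1{\mathrm{VCdim}(#1)}
\def\sgn{\mathop{\mathrm{sign}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}
\title{A factor-two gap above the VC dimension of ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Akama and Irie proved that the ellipsoids of $\R^d$ have \textsc{vc} dimension $(d^2+3d)/2$. We show that the affine images of every other convex body have \textsc{vc} dimension at least $(1-o(1))d^2$, uniformly in the body as $d\to\infty$. Half-balls, cylinders and cones attain this bound asymptotically. The same construction gives the lower bound $(1-o(1))Nd^2$ for the superlevel sets of Gaussian mixtures with $N\ge2$ components.
\end{abstract}
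\begin{keyword}
VC dimension; ellipsoid; convex body; affine invariance; Gaussian mixture model
\end{keyword}
\end{frontmatter}

\section{Introduction}

A class $\mathcal C$ of subsets of $\R^d$ \emph{shatters} a finite set $X$ when its members meet $X$ in all $2^{|X|}$ possible ways. The \emph{\textsc{vc} dimension} $\VC{\mathcal C}$ is the supremum of the sizes of the shattered sets. It controls the sample size needed to learn the class, and the penalty that the class receives in structural risk minimization~\cite{Vap}.

Akama and Irie~\cite{AI} found the exact value $(d^2+3d)/2$ for ellipsoids. Ellipsoids are the standard regions of multivariate statistics, partly because their class is invariant under affine changes of coordinates. We ask what it costs to use any other affine-invariant class of convex regions. In Section~\ref{sec:bodies} we prove that the cost is asymptotically at least a factor of two, and that this factor is sharp:

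\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. If $d\ge2$ and $K\subset\R^d$ is a convex body other than an ellipsoid, then $V(K)>(d^2+3d)/2$ and
\[
V(K)\ \ge\ d^2-Cd^{\,2-1/120}.
\]
If $K$ is a half-ball, or a cylinder or cone over a $(d-1)$-dimensional ball, then
\[
V(K)\ \le\ d^2+Cd^{3/2}\sqrt{\log d}.
\]
\end{theorem}
Here a \emph{convex body} is a compact convex set with nonempty interior, and $V(K)$ is the \textsc{vc} dimension of the class of its images under invertible affine maps. No smoothness is assumed, and $K$ may be arbitrarily close to a ball. Thus, for fixed $\varepsilon>0$ and large $d$, no affine-invariant class of convex bodies has \textsc{vc} dimension between $(1/2+\varepsilon)d^2$ and $(1-\varepsilon)d^2$.

The general tool for such lower bounds has been the number of parameters~\cite{ECPL}. It gives the strict inequality in Theorem~\ref{main} but not the gap: half-ellipsoids have only $d-1$ more parameters than ellipsoids. For homothets of a convex body and balls of a norm, see \cite{NT,BDMMW}. In particular, $V(K)$ can be infinite when $d\ge3$~\cite{NT}.

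The gap comes from the following phenomenon, which we establish in Section~\ref{sec:outliers}.

\begin{theorem}\label{outliers}
Let $t=t(d)$ satisfy $t/\log d\to\infty$ and $t=o(d^2)$. The class of sets obtained by adding at most $t$ points to an ellipsoid in $\R^d$ has \textsc{vc} dimension $(1+o(1))d^2$.
\end{theorem}

Cover~\cite{Cov} showed that a linear class of dimension $B$ realizes \emph{most} labellings of slightly fewer than $2B$ points in general position. We need \emph{all} labellings, up to a few errors. For halfspaces, configurations of this kind arise by Gale duality from the work of Ram\'\i rez Alfons\'\i n~\cite{RA} and of Garc\'\i a-Col\'\i n and Larman~\cite{GL} on McMullen's problem. We borrow their staircase sign patterns. A point of $\R^d$, however, has only $d$ signs with which to control about $d^2/2$ quadratic monomials, so we can only approximate the staircase. We control the defects with a variant of the synchronization strings of Haeupler and Shahrasbi~\cite{HS}. We then show that a non-ellipsoidal convex body can imitate the added points in each of its large round directions. This recovers the parameters that its symmetries remove.

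In Section~\ref{sec:gmm} we turn to statistical models. As in \cite{AI}, for a class $\mathcal P$ of densities let $\mathcal D(\mathcal P)$ consist of the sets $\{f>s\}$ with $f\in\mathcal P$ and $s>0$. Let $(\mathcal G_d)_N$ be the class of mixtures of $N$ Gaussian densities on $\R^d$. The \textsc{vc} dimension of $\mathcal D((\mathcal G_d)_N)$ is at least $N(d^2+3d)/2$~\cite{AI} and is $O(N^4d^4)$~\cite{KM,LFKF}. For every $N\ge2$ we double this lower bound as $d\to\infty$. We also show that two components with a \emph{common} covariance matrix already give at least $(1-o(1))d^2$, which is twice their number of parameters.

All constants implied by $O(\cdot)$ are absolute.

\section{VC dimension of ellipsoids with outliers}\label{sec:outliers}

We first describe points on which a bilinear form can be dominated by one monomial at a time.

\begin{lemma}\label{lem:dominant}
Let the finite sets $A$ and $B$ carry integer weights such that the sums $w_a+w_b$ are distinct. Given sign vectors $\alpha^{(j)}\in\{\pm1\}^A$ and $\beta^{(j)}\in\{\pm1\}^B$ for $1\le j\le m$, put
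\[
x_j=\bigl(\alpha^{(j)}_a m^{2jw_a}\bigr)_{a\in A},\qquad
y_j=\bigl(\beta^{(j)}_b m^{2jw_b}\bigr)_{b\in B}.
\]
Let $\sigma\in\{\pm1\}^m$. Suppose that $\{1,\dots,m\}$ is cut into intervals, and that these are assigned pairs $(a,b)$ with strictly increasing $w_a+w_b$, so that $\sigma_j\alpha^{(j)}_a\beta^{(j)}_b$ is a constant $\varsigma_{ab}$ on each interval. Then some bilinear form $q$ satisfies $\sgn q(x_j,y_j)=\sigma_j$ for all $j$.
\end{lemma}

\begin{proof}
Let $\psi$ be a continuous function whose slope on $[j-\frac12,j+\frac12]$ is the weight of the pair assigned to $j$. It is convex. Write its affine pieces as $\tau\mapsto c_{ab}+(w_a+w_b)\tau$. Give $q$ the coefficient $\varsigma_{ab}m^{2c_{ab}}$ at each assigned pair, and $0$ elsewhere.

In $q(x_j,y_j)$, the term assigned to $j$ equals $\sigma_jm^{2\psi(j)}$. The slopes are distinct integers, so every other term has modulus at most $m^{2\psi(j)-1}$. There are fewer than $m$ such terms.\qed
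\end{proof}

The next lemma gives a colouring that has no long monotone matching with itself (compare \cite{HS}).

\begin{lemma}\label{lem:colour}
Let $n\ge2$ and $0<\varepsilon<1$. The set $\{0,\dots,n-1\}$ has a colouring $g$ with $O(\varepsilon^{-5}\log n)$ colours, in which neighbours have different colours and the following holds. If $e_1<\dots<e_\nu$ and $r_1\le\dots\le r_\nu$ all lie in an interval of $L$ integers, and if $e_i\ne r_i$ and $g(e_i)=g(r_i)$ for all $i$, then $\nu<\varepsilon L$.
\end{lemma}

\begin{proof}
Put $k_1=\lceil3\varepsilon^{-1}\log_2n\rceil$ and $k_2=\lceil900\varepsilon^{-4}\rceil$. Colour $a$ by its residue modulo $k_1$ together with an independent uniform element of $\{1,\dots,k_2\}$. No colour repeats in an interval with $L\le k_1$.

Fix an interval with $L>k_1$, and let $\nu=\lceil\varepsilon L\rceil$. There are at most $\binom L\nu\binom{2L}\nu\le(15/\varepsilon^2)^\nu$ choices for the two sequences. The graph with edges $\{e_i,r_i\}$ has at least $\nu$ non-isolated vertices, so it contains a forest with at least $\nu/2$ edges. Hence all the colours agree with probability at most $k_2^{-\nu/2}$. The interval therefore fails with probability at most $2^{-\nu}\le n^{-3}$, and there are at most $n^2$ intervals.\qed
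\end{proof}

Now fix integers $s,n\ge2$, put $u=2s$, and let $P\ge u$ be a multiple of $s+1$. Colour $\{0,\dots,2n-1\}$ by Lemma~\ref{lem:colour} with $\varepsilon=1/(100u)$. We call the nonnegative integers $l$ \emph{rows}, and $\lfloor l/P\rfloor$ the \emph{strip} of $l$. Put
\[
M=\frac{nP}{s+1}-1,\qquad \theta_k=k(s+1),\qquad e_k=\lfloor\theta_k/P\rfloor .
\]
A row is \emph{spoiled} for $k$ if its strip differs from $e_k$ but has the same colour. Suppose that for $1\le k\le M$ and $l<nP$ we are given signs $\tau_k(l)$ such that
\begin{equation}\label{eq:stair}
\tau_k(l)=1\iff l<\theta_k\qquad\text{whenever $l$ is not spoiled for $k$.}
\end{equation}
We read a word in $\{\pm1\}^{Mu}$ as $M$ consecutive \emph{chunks} of length $u$. A \emph{cover} cuts each chunk into segments, and assigns strictly increasing rows $l<nP$ to the segments of the whole word. A segment of chunk $k$ with row $l$ must be constant if $\tau_k(l)=1$, and alternating if $\tau_k(l)=-1$.

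\begin{lemma}\label{lem:cover}
Every word has a cover after all letters in at most $2u+1$ suitably chosen consecutive chunks are replaced by $-1$.
\end{lemma}

\begin{proof}
If chunk $k$ has $c_k$ maximal constant runs, then it has $u+1-c_k$ maximal alternating runs. Call $p$ \emph{clean} for $k$ if none of $p,\dots,p+u-1$ is spoiled for $k$. Starting at row $p$, the chunk can be covered by
\begin{itemize}
\item $c_k$ consecutive rows, if $p$ is clean and $p+c_k\le\theta_k$;
\item $u+1-c_k$ consecutive rows, if $p$ is clean and $p\ge\theta_k$;
\item $u$ consecutive rows, in any case.
\end{itemize}
Put $p_1=0$. Let $p_{k+1}=p_k+u+1-c_k$ if $p_k$ is clean for $k$ and $p_k\ge\theta_k$, and let $p_{k+1}=p_k+u$ otherwise. If $p_{M+1}<\theta_{M+1}=nP$, we have a cover.

Otherwise let $k_0$ be the last index with $p_{k_0}<\theta_{k_0}$. Then $p_{k_0}+u\ge\theta_{k_0+1}$, so $p_{k_0}>\theta_{k_0}-u$. As $u\le P$ and neighbouring strips have different colours, $p_{k_0}$ is clean.

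Overwrite those of the chunks $k_0,\dots,k_0+2u$ that exist. Let $c'_k\le c_k$ be the new numbers of constant runs. Put $p'_{k_0}=p_{k_0}$. Let $p'_{k+1}=p'_k+c'_k$ if $p'_k$ is clean for $k$, and let $p'_{k+1}=p'_k+u$ otherwise. We claim that
\begin{equation}\label{eq:lead}
p'_k<\theta_k-T/2\qquad\text{for }k=k_0+1+T\le M+1,\quad T\ge0.
\end{equation}

Let $W$ count the unclean positions among $p_i$ and $p'_i$, $k_0<i<k$. Suppose that $W>0$, so that $T\ge1$. The thresholds $\theta_i$ and the rows
\begin{equation}\label{eq:four}
p_i,\qquad p_i+u-1,\qquad p'_i,\qquad p'_i+u-1
\end{equation}
lie in $[p_{k_0},p_{k_0}+2Tu]$, and are less than $2nP$. This interval meets two non-neighbouring strips, so $2Tu>P$. It therefore meets at most $6Tu/P$ strips.

At an unclean position, the first or the last of the $u$ rows is spoiled. Each of the four sequences \eqref{eq:four} is increasing. By Lemma~\ref{lem:colour}, each is spoiled for fewer than $6\varepsilon Tu/P$ different values of $e_i$. A value of $e_i$ belongs to at most $P/(s+1)$ indices. Hence $W\le48\varepsilon T$, and so $uW\le T/2$. This also holds when $W=0$.

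We have $p_{k_0+1}+p'_{k_0+1}=2p_{k_0}+u+1<2\theta_{k_0+1}$. At each later step $p_i\ge\theta_i$, so $p_i+p'_i$ grows by at most $u+1$, plus $u$ for each unclean position. Meanwhile $2\theta_i$ grows by $u+2$. Thus $p_k+p'_k<2\theta_k-T+uW$, and \eqref{eq:lead} follows from $p_k\ge\theta_k$.

Since $c'_k=1$ in the overwritten chunks and $c'_k\le u$ afterwards, \eqref{eq:lead} gives $p'_k+c'_k\le\theta_k$ for all $k_0<k\le M$. The same holds at $k_0$, and $p'_{M+1}<nP$. We obtain a cover by following $p$ before $k_0$, and $p'$ from $k_0$ on.\qed
\end{proof}

\begin{lemma}\label{lem:design}
There is an absolute constant $C_0$ with the following property. Let $s,D\ge2$ be integers with $D\ge C_0s^9\log D$. There are distinct unit vectors $\eta_1,\dots,\eta_m\in\R^D$, where $(1-O(1/s))D^2\le m\le D^2$, and a partition of their indices into $O(s^{10}\log D)$ groups, such that the following holds. For every $\sigma\in\{\pm1\}^m$ there are a quadratic form $q$, and a set $J$ with at most one index from each group, for which
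\[
\sigma_j=1\quad(j\in J),\qquad \sgn q(\eta_j)=\sigma_j\quad(j\notin J).
\]
\end{lemma}

\begin{proof}
Put $n=\lfloor D/s\rfloor$. Let the colouring $g$ above take values in $\{1,\dots,\kappa\}$, where $\kappa=O(s^5\log D)$. Let $P$ be the largest multiple of $s+1$ with $s\kappa P\le n$. For large $C_0$ we have $P\ge u$ and $s\kappa P\ge(1-1/s)n$. Put
\begin{align*}
A&=\{0,\dots,n-1\},& w_a&=nP\,g(a)+aP,\\
B&=\{1,\dots,s\kappa\}\times\{0,\dots,P-1\},& w_{(i,p)}&=nP\,i+p.
\end{align*}
The sums of weights order $A\times B$ lexicographically by $(g(a)+i,a,p)$. For $\kappa<\lambda\le s\kappa$, the pairs with $g(a)+i=\lambda$ form \emph{layer} $\lambda$. They correspond, in order, to the rows $l=aP+p<nP$.

Take one word of length $Mu$ for each layer, and concatenate these words in the order of the layers. For chunk $k$ of layer $\lambda$ define signs by
\begin{align*}
\alpha_a=-1&\iff a>e_k,\\
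\beta_{(i,p)}=-1&\iff i=\lambda-g(e_k)\ \text{ and }\ e_kP+p\ge\theta_k .
\end{align*}
On layer $\lambda$, the product $\tau_k(l)=\alpha_a\beta_{(i,p)}$ satisfies \eqref{eq:stair}. Give the $j$-th position of this chunk the coordinatewise $j$-th powers of $\alpha$ and $\beta$ as its sign vectors. Covers of the words then supply exactly the hypothesis of Lemma~\ref{lem:dominant}.

By Lemma~\ref{lem:cover}, we obtain $(s-1)\kappa Mu=(1-O(1/s))2n^2$ distinct points in $\R^n\times\R^n$ on which bilinear forms realize every labelling up to some errors. The errors occur only at labels $+1$, and within $(2u+1)u$ consecutive positions of each word. Group the positions by their layer and their residue modulo $(2u+1)u$.

Finally take $s$ disjoint sets of $n$ coordinates in $\R^D$. Place one copy of the configuration on each of the $\binom s2$ pairs of sets, and add the bilinear forms. At each point only its own form is nonzero. Scaling the points to unit length preserves the signs. It also keeps them distinct, because their supports or the ratios of their coordinates differ. There are $O(s^5\kappa)$ groups.\qed
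\end{proof}

For upper bounds, put $B_0=\binom{d+2}2$. The sets $\{f<0\}$, and likewise the sets $\{f\le0\}$, with $\deg f\le2$ have \textsc{vc} dimension $B_0$~\cite{WD}. By the Sauer--Shelah lemma and Hoeffding's inequality, either class has at most
\begin{equation}\label{eq:count}
\sum_{i\le B_0}\binom mi\ \le\ 2^m\exp\Bigl(-\frac{(m-2B_0)^2}{2m}\Bigr)
\end{equation}
traces on a set of $m\ge2B_0$ points.

We can now prove Theorem~\ref{outliers}. Use Lemma~\ref{lem:design} with $D=d$, letting $s\to\infty$ so slowly that it applies and gives at most $t$ groups. For small $\varepsilon>0$, the set $\{|x|^2-\varepsilon q(x)<1\}$ is an ellipsoid. Together with the points indexed by $J$, it contains exactly the $\eta_j$ with $\sigma_j=1$. Conversely, fix $\gamma>0$ and let $m=\lceil(1+\gamma)d^2\rceil$. The added points multiply the bound \eqref{eq:count} by at most $\sum_{i\le t}\binom mi=e^{o(d^2)}$. For large $d$ the product is less than $2^m$.\qed

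\medskip
We shall need to select the errors by a linear function. From now on $\delta=1/40$. For a set $U$ of coordinates, write $\ell_U(\xi)$ for the sum of the coordinates of $\xi$ in $U$.

\begin{corollary}\label{cor:select}
For large $D$ there are $D^2-O(D^{2-\delta})$ pairs $(\xi_j,\eta_j)$ with the following properties. Each $\eta_j$ is a unit vector of $\R^D$, and each $\xi_j\in\{0,1\}^{\lfloor D^{1-\delta}\rfloor}$ has exactly three ones. For every labelling $\sigma$ and every sign $\varsigma$, there are a set $U$ and a quadratic form $q$ such that
\[
\sigma_j=\varsigma\ \text{ if }\ell_U(\xi_j)=3,\qquad
\sigma_j=\sgn q(\eta_j)\ \text{ if }\ell_U(\xi_j)\in\{0,1,2\}.
\]
\end{corollary}

\begin{proof}
Take $s=\lfloor D^\delta\rfloor$ in Lemma~\ref{lem:design}. Give each group its own set of $O(D^{2/3})$ coordinates, and give its members distinct triples of these coordinates as supports of the $\xi_j$. This uses $O(D^{11/12}\log D)$ coordinates in all. Let $U$ be the union of the triples indexed by $J$. Since $J$ meets each group at most once, $\ell_U(\xi_j)=3$ exactly when $j\in J$. For $\varsigma=-1$, apply this to $-\sigma$ and negate $q$.\qed
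\end{proof}

\section{VC dimension of the affine images of a convex body}\label{sec:bodies}

Place the origin in the interior of $K$, and let $F$ be the gauge of $K$, so that $K=\{F\le1\}$. A boundary point is \emph{smooth} if $F$ is differentiable there. Let $\gamma(K)$ be the dimension of the compact group of linear maps that take $K$ onto itself. In all the shatterings below, the points avoid the boundaries of the sets used. The lower bounds therefore hold for every set between $K$ and its interior.

We begin with the parameter count, in a form that needs no smoothness assumption.

\begin{lemma}\label{lem:flow}
Let $A$ be an affine vector field with $\langle\nabla F(x),A(x)\rangle=0$ at every smooth boundary point. Then the flow of $A$ preserves $K$.
\end{lemma}

\begin{proof}
We have $A(\lambda x)=\lambda A(x)+(1-\lambda)A(0)$, and $\nabla F$ is bounded and homogeneous of degree $0$. So there is a constant $c$ with $|\langle\nabla F,A\rangle|\le c|F-1|$ almost everywhere. Fubini's theorem and Gronwall's inequality give $|F(x(t))-1|\le e^{c|t|}|F(x(0))-1|$ for almost every trajectory, and hence by continuity for every trajectory. Thus the flow preserves $\partial K$.\qed
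\end{proof}

Assume from now on that $K$ is not an ellipsoid and that $d$ is large. We use the following standard facts about compact Lie algebras~\cite{BD}.
\begin{itemize}
\item A subalgebra of $\mathfrak{so}(d)$ is the sum of its centre and of simple ideals, and has rank at most $d/2$.
\item A simple ideal of rank $r$ has dimension at most $4r^2$. For large $r$ it is $\mathfrak{so}(n)$, $\mathfrak{su}(n)$ or $\mathfrak{sp}(n)$, with $n\ge r$.
\item For large $n$, each real irreducible representation of these algebras is trivial, or is the standard one on $\F^n$ (where $\F=\R,\mathbb C,\mathbb H$ respectively), or has dimension at least $n(n-1)/2$. This follows from Weyl's dimension formula.
\end{itemize}
Apply these facts to the linear symmetries of $K$. The centre and the ideals of rank at most $d^{3/4}$ have total dimension $O(d^{7/4})$. Each remaining ideal acts by $m_i\le d^{1/4}$ copies of its standard representation $\F_i^{n_i}$, and trivially on a complement. The commutant of these copies has dimension at most $4m_i^2$, so the other large ideals act trivially on them. Hence
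\[
\R^d=X_0\oplus\bigoplus_i\F_i^{\,n_i\times m_i},
\]
and $K$ is invariant under a group $G_i=SO(n_i)$, $SU(n_i)$ or $Sp(n_i)$ that acts by left multiplication on the $i$-th matrix only. We take the sum to be orthogonal, with the inner product $\mathrm{Re}\,\mathrm{tr}(X^*Y)$ on matrices. With $d_i=\dim_\R\F_i^{n_i}\ge d^{3/4}$, we have
\begin{equation}\label{eq:gamma}
\sum_id_im_i\le d,\qquad \gamma(K)\le\tfrac12\sum_id_i^2+O(d^{7/4}).
\end{equation}

Divide the rows of the $i$-th matrix into $m_i+2$ \emph{core} rows, $\lceil d_i^{1-\delta}\rceil$ \emph{selector} rows, and the remaining \emph{main} rows. The main part of one column has real dimension $D_i=d_i-O(d_i^{1-\delta})$. Let $Z$ be the sum of $X_0$ and all the core rows, and let $\Xi$ be the sum of all the selector rows. Put $K'=K\cap\Xi^\perp$ and $d'=\dim\Xi^\perp$. By \eqref{eq:gamma},
\begin{equation}\label{eq:loss}
d-d'=O\Bigl(\sum_im_id_i^{1-\delta}\Bigr)=O(d^{1-1/60}).
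\end{equation}

\begin{lemma}\label{lem:core}
Neither $K\cap Z$ nor $K'$ is an ellipsoid.
\end{lemma}

\begin{proof}
Since $Z\subseteq\Xi^\perp$, it suffices to treat $K\cap Z$. Suppose that it is the ellipsoid $\{f\le0\}$, where $f$ is quadratic and $f(0)=-1$. This $f$ is unique, so it is invariant under the subgroup of $G_i$ that acts on the core rows. There are at least three core rows, so the standard representation of this subgroup has commutant $\F_i$. By Schur's lemma,
\[
f=f_0(x_0)+\sum_i\mathrm{Re}\,\mathrm{tr}(X_i^*X_iC_i)
\]
for some matrices $C_i$. The same formula defines a polynomial on $\R^d$ that is invariant under $\prod G_i$. Every orbit of this group meets $Z$. Hence $K=\{f\le0\}$ is an ellipsoid, contrary to our assumption.\qed
\end{proof}

Fix $i$ for the next two lemmas. Let $Y$ be the non-core part of the first column of the $i$-th matrix. The subgroup of $G_i$ that fixes $Z$ is transitive on the spheres of $Y$. For $z$ in $\Omega=Z\cap\mathrm{int}\,K$ we can therefore write
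\[
\{y\in Y: z+y\in K\}=\{y\in Y:|y|^2\le h(z)\},
\]
where $\sqrt h$ is positive and concave. If $z\in Z\setminus K$, then $z+Y$ misses $K$, by symmetry and convexity.

Call $z\in Z$ \emph{regular} if all its core matrices have full column rank. The other points form an algebraic cone of codimension at least $3$. So the regular points are connected and dense in $\Omega$, and dense in $\partial\Omega$.

\begin{lemma}\label{lem:normal}
Let $h$ be differentiable at a regular point $z\in\Omega$, and let $y\in Y$ satisfy $|y|^2=h(z)$. Then $z+y$ is a smooth boundary point of $K$, with outer normal
\[
-\nabla h(z)+y\,c .
\]
Here $c\in\F_i^{1\times m_i}$ has first entry $2$, and is given by a function of $(z,\nabla h(z))$ that is continuous wherever $z\in Z$ is regular.
\end{lemma}

\begin{proof}
Let $\nu$ be any outer normal at $x=z+y$. Since $\langle\nu,x\rangle>0$, its projection to $Z\oplus Y$ is nonzero. We scale $\nu$ so that this projection is $-\nabla h(z)+2y$.

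The vector $\nu$ is orthogonal to the orbit of $x$. In any one matrix summand, write $x=\binom{X_1}{X_2}$ and $\nu=\binom{\nu_1}{\nu_2}$, with the core rows on top. Orthogonality to $\left(\begin{smallmatrix}0&-W^*\\W&0\end{smallmatrix}\right)x$ for all $W$ says that $\nu_2X_1^*=X_2\nu_1^*$. Therefore
\[
\nu_2=X_2\,\nu_1^*X_1(X_1^*X_1)^{-1}.
\]
This determines $\nu$, so $x$ is smooth. The stated form follows because $X_2=(y,0,\dots,0)$ in the $i$-th summand and $X_2=0$ in the others.\qed
\end{proof}

The next lemma locates a place where $K$ departs from a quadric.

\begin{lemma}\label{lem:four}
There are a regular point $z^*\in Z$ and a sequence of arithmetic progressions $(z_0,z_1,z_2,z_3)$ in $Z$, shrinking to $z^*$, with the following properties.
\begin{enumerate}
\item For $t=0,1,2$, the function $h$ is differentiable at $z_t\in\Omega$. Moreover $h(z_t)\to h^*>0$ and $\nabla h(z_t)\to g^*$, with limits independent of $t$.
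\item Let $\pi$ be the polynomial of degree at most $2$ with $\pi(t)=h(z_t)$ for $t=0,1,2$. The spheres $\{z_3+y:y\in Y,\ |y|^2=\pi(3)\}$ either all lie outside $K$ or all lie in its interior.
\end{enumerate}
\end{lemma}

\begin{proof}
For (2) it suffices that each progression has $z_3\notin K$, or has $z_3\in\Omega$ and $h(z_3)\ne\pi(3)$. We then pass to a subsequence. Choose a regular point of $\Omega$ at which $h$ is differentiable.

Suppose first that $h$ is not a polynomial of degree at most $2$ in any neighbourhood of this point, and call the point $z^*$. A continuous function whose third differences vanish on a ball is such a polynomial there, as one sees by mollifying. So every neighbourhood of $z^*$ contains a progression with $h(z_3)\ne\pi(3)$. After a small translation, $h$ is differentiable at its terms. The gradients converge to $\nabla h(z^*)$ because $\sqrt h$ is concave.

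Otherwise $h$ agrees with a polynomial $f$ of degree at most $2$ on a nonempty open set. Let $\Omega'$ be the interior of $\{z\in\Omega:h(z)=f(z)\}$. We claim that $f>0$ at some regular point $z^*$ of $\partial\Omega'$. If not, then $\partial\Omega'$ contains no regular point of $\Omega$, since $f=h>0$ on $\partial\Omega'\cap\Omega$. By connectedness and density, $\Omega'=\Omega$ and $f=0$ on $\partial\Omega$. Then $\Omega$ is a bounded component of $\{f>0\}$, hence an ellipsoid. This contradicts Lemma~\ref{lem:core}.

Replace $z^*$ by the point of $\partial\Omega'$ nearest to some nearby point of $\Omega'$. It is still regular, with $f(z^*)>0$, and it lies on the boundary of an open ball in $\Omega'$. Let $\omega$ be the inner unit normal of this ball at $z^*$. There are points $z_3\to z^*$ such that $z_3\notin K$, or such that $z_3\in\Omega$ and $h(z_3)\ne f(z_3)$. Put
\[
z_t=z_3+(3-t)|z_3-z^*|^{1/2}\omega .
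\]
Eventually $z_0,z_1,z_2$ lie in the ball. Then (1) holds and $\pi(3)=f(z_3)$.\qed
\end{proof}

\begin{lemma}\label{lem:step}
$V(K)\ge d'^{\,2}+\gamma(K)-\gamma(K')-O(d^{2-\delta})$.
\end{lemma}

\begin{proof}
\emph{The points.} For each $i$, take the data of Lemma~\ref{lem:four}, and the pairs of Corollary~\ref{cor:select} with $D=D_i$. We omit the index $i$ where possible. Put the $\eta_j$ in the main part of the first column. Put the $\xi_j$ in a real coordinate subspace $S_i$ of the selector part of that column. With $\rho=\frac12\sqrt{h^*}$, define
\[
x_j=z^*+\rho(\xi_j+\eta_j),\qquad \nu_j=-g^*+\rho(\xi_j+\eta_j)c^*,
\]
where $c^*$ is the limit of the row vector of Lemma~\ref{lem:normal} at $z_0,z_1,z_2$.

Let $\mathcal A$ be the space of linear maps of $\Xi^\perp$ to itself, extended by zero on $\Xi$. For $A\in\mathcal A$ put
\[
\Lambda_j(A)=\langle\nu_j,Ax_j\rangle
=\langle-g^*+\rho\eta_jc^*,\ A(z^*+\rho\eta_j)\rangle .
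\]
This is a polynomial of degree at most $2$ in $\eta_j$. So the common kernel $\mathcal A_0$ of the $\Lambda_j$, over all $i$ and $j$, has codimension at most $\sum_i\binom{D_i+2}2$.

Suppose that $A$ maps the main part of each first column to itself, and vanishes on the orthogonal complement of these parts. Then $\Lambda_j(A)=2\rho^2\langle\eta_j,A\eta_j\rangle$. Thus for any quadratic forms $q_i$, some $A\in\mathcal A$ satisfies
\begin{equation}\label{eq:forms}
\Lambda_j(A)=q_i(\eta_j)\qquad\text{for all $i$ and all their indices $j$.}
\end{equation}

Next consider the functionals $A\mapsto\langle\nabla(F|_{\Xi^\perp})(x),Ax\rangle$, where $x$ is a smooth boundary point of $K'$. By Lemma~\ref{lem:flow}, their common kernel in $\mathcal A$ has dimension at most $\gamma(K')$. We may therefore choose at least $\dim\mathcal A_0-\gamma(K')$ such points whose functionals are independent on $\mathcal A_0$. Call them \emph{extra} points. The total number of points is at least
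\[
d'^{\,2}-\gamma(K')+\sum_i\Bigl(D_i^2-\binom{D_i+2}2-O(D_i^{2-\delta})\Bigr).
\]
By \eqref{eq:gamma}, this is at least the asserted bound. It remains to shatter these points.

\emph{The infinitesimal move.} Fix a labelling in which $+1$ means outside. For each $i$, let $\varsigma$ be the label of the side that occurs in Lemma~\ref{lem:four}(2), and take $U$ and $q_i$ from Corollary~\ref{cor:select}. Choose $A$ satisfying \eqref{eq:forms}. By adding an element of $\mathcal A_0$, arrange also that the functional of each extra point has the sign of its label.

\emph{The finite move.} For each $i$, take a progression far along its sequence, and write $\pi(t)=\pi_0+\pi_1t+\pi_2t^2$. We have $\pi_0\to4\rho^2$ and $\pi_1,\pi_2\to0$. Hence the quadratic form
\[
\frac{\pi_0-\rho^2}3|\xi|^2+\pi_1\sum_{k\in U}\xi(k)^2+\pi_2\,\ell_U(\xi)^2
\]
on $S_i$ tends to $\rho^2|\xi|^2$, where $\xi(k)$ denotes the $k$-th coordinate. Write this form as $\rho^2|R\xi|^2$ with $R\to I$. Define a linear map $T$ by
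\[
T(\rho\xi)=\rho R\xi+\frac13\Bigl(\sum_k\xi(k)\Bigr)(z_0-z^*)+\ell_U(\xi)(z_1-z_0)
\qquad(\xi\in S_i),
\]
and let $T$ be the identity on the orthogonal complement of $\bigoplus_iS_i$. Then $T\to I$, and $T$ fixes the extra points. For $t=\ell_U(\xi_j)$ we have
\[
Tx_j=z_t+y,\qquad y=\rho(R\xi_j+\eta_j),\qquad |y|^2=\pi(t).
\]

If $t=3$, then $Tx_j$ lies strictly on the side $\varsigma$, which is its label. If $t\le2$, then by Lemma~\ref{lem:normal} the point $Tx_j$ is a smooth boundary point, with an outer normal that tends to $\nu_j$. The inner product of this normal with $ATx_j$ tends to $q_i(\eta_j)$. So it eventually has the sign of the label.

Fix an invertible $T$ for which all these signs are correct. For small $\varepsilon>0$, the map $(I+\varepsilon A)T$ sends every point strictly to its prescribed side of $\partial K$. The preimage of $K$ under this map realizes the labelling.\qed
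\end{proof}

We now prove Theorem~\ref{main}. First let $d\ge2$ be arbitrary. The affine symmetry group of $K$ is conjugate to a closed subgroup of $O(d)$. This subgroup does not contain $SO(d)$, so its dimension is less than $d(d-1)/2$. By Lemma~\ref{lem:flow}, there are more than $d^2+d-d(d-1)/2$ smooth boundary points whose functionals $A\mapsto\langle\nabla F(x),A(x)\rangle$ are independent. Small affine perturbations of $K$ shatter these points. Hence $V(K)>(d^2+3d)/2$.

For the second lower bound we may assume that $d$ is large. The section $K'$ might have more symmetries than $K$, so we iterate. Put $K_0=K$ and $K_{r+1}=K_r'$ for $0\le r<L=\lceil d^{1/120}\rceil$. None of these bodies is an ellipsoid, by Lemma~\ref{lem:core}. All have dimension $d-O(d^{1-1/120})$, by \eqref{eq:loss}. Affine automorphisms of a subspace extend to $\R^d$, so Lemma~\ref{lem:step} gives
\[
V(K)\ge V(K_r)\ge d^2+\gamma(K_r)-\gamma(K_{r+1})-O(d^{2-1/120}).
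\]
Average this over $r$. The middle terms telescope to at least $-d^2/L$, and the bound follows.

Finally, an affine image of a half-ball, cylinder or cone is the intersection of a set $\{f\le0\}$, $\deg f\le2$, with at most two halfspaces. Halfspaces have at most $(m+1)^{d+1}$ traces on $m$ points. By \eqref{eq:count}, shattering $m\ge2B_0$ points requires
\[
(m-2B_0)^2\le4m(d+1)\log(m+1).
\]
This fails for $m=2B_0+\lceil C'd^{3/2}\sqrt{\log d}\,\rceil$ when $C'$ is a large constant.\qed

\section{Consequences for Gaussian mixtures}\label{sec:gmm}

Let $\mathcal P$ be a class of densities closed under invertible affine changes of variables. Suppose that some member has a nonempty, bounded, open, convex superlevel set that is not an ellipsoid. Theorem~\ref{main} then gives $\VC{\mathcal D(\mathcal P)}\ge d^2-O(d^{2-1/120})$. Part (1) below is a special case.

\begin{theorem}\label{gmm}
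Let $d\ge2$.
\begin{enumerate}
\item The superlevel sets of mixtures of two Gaussian densities with a common, arbitrary covariance matrix have \textsc{vc} dimension at least $d^2-O(d^{2-1/120})$.
\item For every $N\ge2$, both the unions of $N$ ellipsoids and the class $\mathcal D((\mathcal G_d)_N)$ have \textsc{vc} dimension at least $N\bigl(d^2-O(d^{2-1/40})\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The function $e^{-|x|^2/2}\cosh(x_1/2)$ is a multiple of such a mixture. Its superlevel set $\{|x|^2/2-\log\cosh(x_1/2)<1\}$ is bounded and convex, and is not an ellipsoid.

(2) We may assume that $d$ is large. Apply Corollary~\ref{cor:select} with $D=d-2-\lceil d^{1-\delta}\rceil$. Take distinct points $\omega_i$, $i\in\mathbb Z/N$, on the unit circle. The points $x_{ij}=(\omega_i,\xi_j,\eta_j)$ lie on the sphere $|x|^2=5$ in $\R^d$.

Given a labelling, the corollary with $\varsigma=1$ supplies $U_i$ and $q_i$ for each $i$. Put $\lambda_i(\omega)=1-\langle\omega,\omega_i\rangle$. For $x=(\omega,\xi,\eta)$, define
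\[
Q_i(x)=q_i(\eta)+\lambda_i(\omega)\bigl(\ell_{U_{i+1}}(\xi)-\tfrac52\bigr)
-L\lambda_i(\omega)\lambda_{i+1}(\omega)-L'(|x|^2-5).
\]
Scale the $q_i$ to be small, then take $L$ large, and then take $L'$ large. Each set $\{Q_i>0\}$ is an ellipsoid or is empty, and the following hold:
\begin{itemize}
\item $Q_i(x_{ij})=q_i(\eta_j)$;
\item $Q_i(x_{i+1,j})$ is positive if $\ell_{U_{i+1}}(\xi_j)=3$, and negative otherwise;
\item $Q_i$ is negative at all the remaining points.
\end{itemize}
Thus each ellipsoid covers the errors of the next one. The function $\max_iQ_i$ has, strictly, the sign of the label at every point. An empty set may be replaced by a distant ellipsoid, so this proves the claim for unions.

For large $\tau$, the set $\{\sum_ie^{\tau Q_i}>1\}$ has the same trace. The sum $\sum_ie^{\tau Q_i}$ is a positive multiple of a member of $(\mathcal G_d)_N$.\qed
\end{proof}

Part (2) is mainly of interest when $N$ is fixed and $d$ is large. When $N$ grows, an additional factor $\log N$ appears already for unions of halfspaces in dimension at least four~\cite{CKM}.

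\section{Conclusion}

Among affine-invariant classes of convex bodies, the ellipsoids are the unique minimizer of the \textsc{vc} dimension. The second smallest value is $(1+o(1))d^2$, asymptotically twice theirs. So the agreement between \textsc{vc} dimension and number of parameters found in \cite{AI} is lost, by a factor tending to two, once an arbitrarily small cap is cut from the ball.

We have not optimized the exponent $1/120$, and the true order of the second term is open. For Gaussian mixtures our results are lower bounds only; we do not improve the upper bound $O(N^4d^4)$.

\end{document}
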